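\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\Xcal{{\mathcal{X}}}
\def\Ncal{{\mathcal{N}}}
\def\Dsf{{\mathsf{D}}}
\def\Tsf{{\mathsf{T}}}
\def\xbm{{\bm{x}}}
\def\zbm{{\bm{z}}}
\def\sbm{{\bm{s}}}
\def\ubm{{\bm{u}}}
\def\cbm{{\bm{c}}}
\def\dbm{{\bm{d}}}
\def\argmin{\mathop{\mathsf{arg\,min}}}

\title{A Simple Convergence Proof for Nonconvex PnP-ADMM\\ with MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The plug-and-play alternating direction method of multipliers (PnP-ADMM) reconstructs an image by alternating a data-fitting step with a denoiser. A theorem of Park, Shoushtari, Gan, and Kamilov states that, for a minimum mean-squared error (MMSE) denoiser, the gradient of an associated nonconvex objective tends to zero along the iterates. This paper gives a simpler proof, built on the fact that any two data-fitting subproblems differ by an affine function. Used once, this fact reduces monotonicity to a difference of squares. Used again, it shows that every cluster point is critical. No sufficient decrease, summation, or gradient estimate is needed. The proof covers the whole stated range of step-sizes, including the endpoint at which the decrease constant of the original proof vanishes. A closed-form example shows that this range cannot be enlarged.
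\end{abstract}

\section{Introduction}

Many imaging systems observe an image $\xbm\in\R^n$ only through indirect and noisy data $\bm{y}=\bm{A}\xbm+\bm{e}$. A reconstruction is then usually sought by minimizing
\begin{equation}
\label{Eq:Objective}
f(\xbm)=g(\xbm)+h(\xbm),
\end{equation}
where $g$ penalizes disagreement with the data and $h$ is a regularizer. PnP-ADMM~\cite{Venkatakrishnan2013} applies ADMM~\cite{Boyd2011} to this problem with a denoiser $\Dsf_\sigma$ in place of the proximal step on $h$. Given a step-size $\gamma>0$ and any $\zbm^0,\sbm^0\in\R^n$, it computes
\begin{subequations}
\label{Eq:ADMM}
\begin{align}
\label{Eq:xStep}
\xbm^k &\in \argmin_{\xbm\in\R^n}\left\{\gamma g(\xbm)+\tfrac12\|\xbm-\zbm^{k-1}+\sbm^{k-1}\|^2\right\},\\
\label{Eq:zStep}
\zbm^k &= \Dsf_\sigma(\xbm^k+\sbm^{k-1}),\\
\label{Eq:sStep}
\sbm^k &= \sbm^{k-1}+\xbm^k-\zbm^k,
\end{align}
\end{subequations}
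where $\|\cdot\|$ is the Euclidean norm. We consider the MMSE denoiser of a prior probability distribution $p_\xbm$,
\begin{equation}
\label{Eq:MMSE}
\Dsf_\sigma(\ubm)=\frac{1}{p_\sigma(\ubm)}\int \xbm\,\phi_\sigma(\ubm-\xbm)\,p_\xbm(\mathrm{d}\xbm)
\quad\text{with}\quad
p_\sigma(\ubm)=\int\phi_\sigma(\ubm-\xbm)\,p_\xbm(\mathrm{d}\xbm),
\end{equation}
where $\phi_\sigma$ is the density of $\Ncal(\bm{0},\sigma^2\bm{I})$.

\medskip\noindent
Several early guarantees for PnP-ADMM ask for a convex $g$ and a nonexpansive denoiser or residual~\cite{Sreehari2016,Ryu2019}. An MMSE denoiser may be expansive, but Gribonval~\cite{Gribonval2011} showed that it is the proximal operator of a possibly nonconvex regularizer. This has led to guarantees for the proximal gradient form of PnP~\cite{Xu2020,Pritchard2025,Hurault2026}. For PnP-ADMM, Park et al.~\cite{Park2023} stated that $\nabla f(\xbm^k)\to\bm{0}$ whenever $\gamma\le1/(2M)$, where $M$ is a Lipschitz constant of $\nabla h$. Shoushtari et al.~\cite{Shoushtari2023} obtained a rate for $\gamma\le1/(4M)$. The closest general results are those of Li and Pong~\cite{Li2016} and of Themelis and Patrinos~\cite{Themelis2020} on nonconvex Douglas--Rachford splitting, and there are related results for learned proximal denoisers~\cite{Hurault2022,Hurault2023,Pritchard2026}. These analyses of ADMM and Douglas--Rachford splitting rest on \emph{sufficient decrease}: at each iteration, a merit function drops by a fixed multiple of a squared residual.

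\medskip\noindent
Our aim is to show that the theorem of~\cite{Park2023} needs only monotonicity. We keep the standard merit function and observe that, in the limit, one point must solve two consecutive subproblems~\eqref{Eq:xStep}. These subproblems are differentiable and differ by an affine function, so that function has zero slope, and this forces the point to be critical. The argument replaces the quantitative part of the original proof. It also works unchanged at $\gamma=1/(2M)$, a case that the theorem includes but its original proof does not reach.

\section{Convergence Theory}

We work under the three assumptions of~\cite{Park2023} and add none.

\begin{assumption}
\label{As:Prior}
The prior is non-degenerate: no affine hyperplane contains the support of $p_\xbm$.
\end{assumption}

\noindent
This assumption serves to define the regularizer. Let $h_\sigma=-\log p_\sigma$. Differentiation under the integrals in~\eqref{Eq:MMSE} gives Tweedie's formula
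\begin{equation}
\label{Eq:Tweedie}
\Dsf_\sigma(\ubm)=\ubm-\sigma^2\nabla h_\sigma(\ubm),
\end{equation}
and shows that the Jacobian of $\Dsf_\sigma$ is $\sigma^{-2}$ times the posterior covariance. This matrix is positive definite, since the posterior and the prior have the same support. Hence $\Dsf_\sigma$ is strictly monotone and, by the inverse function theorem, a smooth diffeomorphism from $\R^n$ onto an open set $\Xcal$. The regularizer of~\cite{Gribonval2011,Park2023} is
\begin{equation}
\label{Eq:Reg}
h(\zbm)=\frac{\sigma^2}{\gamma}h_\sigma(\ubm)-\frac{1}{2\gamma}\|\ubm-\zbm\|^2
\quad\text{with}\quad \ubm=\Dsf_\sigma^{-1}(\zbm)
\end{equation}
for $\zbm\in\Xcal$, and $h=+\infty$ elsewhere.

\begin{assumption}
\label{As:Smooth}
We have $g\in C^1(\R^n)$, and $\nabla h$ is $M$-Lipschitz on $\Xcal$ for some $M>0$.
\end{assumption}

\noindent
Neither function has to be convex, and $\nabla g$ does not have to be Lipschitz.

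\begin{assumption}
\label{As:Bounded}
Both $g$ and $h$ have a finite infimum over $\R^n$.
\end{assumption}

\noindent
Since $g$ is continuous and bounded below, the minimum in~\eqref{Eq:xStep} is attained. Any minimizer may be selected. We will not use the assumed bound on $h$.

\begin{theorem}[stated in~\cite{Park2023}]
\label{Thm:Main}
Suppose that Assumptions~\ref{As:Prior}--\ref{As:Bounded} hold and that $0<\gamma\le1/(2M)$. Let $f=g+h$, with $h$ given by~\eqref{Eq:Reg}. Then every sequence generated by~\eqref{Eq:ADMM} with the denoiser~\eqref{Eq:MMSE} satisfies $\lim_{k\to\infty}\|\nabla f(\xbm^k)\|=0$.
\end{theorem}

\noindent
The appendix contains the full proof, which also shows that the iterates are bounded. For comparison, the proof in~\cite{Park2023} invokes Gribonval's proximal characterization, estimates the change of the augmented Lagrangian in each of three variables, and combines the estimates into a sufficient decrease with constant $\eta=(1-\gamma M-2\gamma^2M^2)/(2\gamma)$. It then bounds the Lagrangian below, sums over the iterations, deduces that three residuals vanish, and bounds $\nabla f$ by these residuals. Here the chain rule replaces the proximal characterization, the only descent calculation is the single line~\eqref{Eq:Squares}, and the common-minimizer observation replaces everything from the summation onward.

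\medskip\noindent
We also verify two short facts that do not appear in~\cite{Park2023}. The first is that $\Xcal=\R^n$. Since $\xbm^k$ is not an output of the denoiser, such a check is needed before $\nabla f(\xbm^k)$ is even defined. The second is that $h$ is coercive, which provides the cluster points. This is how we reach $\gamma=1/(2M)$, where $\eta=0$. The finer bound of~\cite[Thm.~4.1]{Themelis2020} also excludes this step-size when the weak convexity modulus of $h$ equals $M$. One cannot avoid the endpoint by reducing $\gamma$: by~\eqref{Eq:Reg}, the smallest admissible value of $\gamma M$ depends only on the denoiser.

\medskip\noindent
Several ingredients are borrowed. The function $Q$ in the appendix is the augmented Lagrangian with its multiplier eliminated, and its minimum over $\xbm$ gives the Douglas--Rachford envelope~\cite{Patrinos2014,Themelis2020}. Its monotonicity is contained in the estimates of~\cite{Themelis2020,Park2023}. Our derivation of it is the three-point identity of Chen and Teboulle~\cite{Chen1993}, applied to the Bregman distance $Q-f$ (see~\cite{Liu2017} for this reading of $Q$). The formula for $\nabla h$ and the comparison of $h$ with $h_\sigma$ are known; see~\cite{Gribonval2011}, \cite[Prop.~3.1]{Hurault2022}, and \cite[Prop.~6]{Hurault2023}. Passing to the limit in a monotone chain of subproblems is a classical device~\cite{Zangwill1969,Razaviyayn2013}. Our contribution is to combine this device with the affine difference of the subproblems, so that sufficient decrease can be dropped.

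\section{Analytical Evaluation}

The following example, which is not used in the proof, shows that the endpoint occurs and cannot be exceeded. It is an MMSE counterpart of the tightness results in~\cite{Themelis2020}. Let $n=\sigma=\gamma=1$ and $p_\xbm=\frac12\Ncal(3b,2)+\frac12\Ncal(-3b,2)$ with $b>0$. Then $p_\sigma(u)$ is proportional to $e^{-u^2/6}\cosh(bu)$, so
\[
\Dsf_\sigma(u)=\tfrac23u+b\tanh(bu).
\]
The range of $\Dsf_\sigma'$ is $(2/3,\lambda]$, where $\lambda=2/3+b^2$. Identity~\eqref{Eq:GradH}, whose derivation uses no step-size condition, gives $h'(z)=\Dsf_\sigma^{-1}(z)-z=z/2+O(1)$. Thus $h$ is bounded below, $h''$ has range $[1/\lambda-1,1/2)$, and the smallest Lipschitz constant of $h'$ is $M=\max\{1/2,\,1-1/\lambda\}$.

\medskip\noindent
For $\lambda=2$, the denoiser is expansive, $\gamma M=1/2$, and $h''(0)=-M$. Theorem~\ref{Thm:Main} applies, although neither of the two sufficient decrease bounds discussed above does.

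\medskip\noindent
For $\lambda>2$, choose $a>0$ with $r=\Dsf_\sigma(a)/a>2$, and set
\[
g(x)=\frac{r+1}{2(r-2)}\,x^2,\qquad z^0=ra,\qquad s^0=(1-r)a.
\]
Then $x^1=(r-2)a$ and $x^1+s^0=-a$, so $(z^1,s^1)=-(z^0,s^0)$. All updates are odd maps, and therefore $x^k=(-1)^{k-1}(r-2)a$ for all $k\ge1$. Since $g''>1>M$, the odd function $f'$ is strictly increasing, so $|f'(x^k)|$ is a positive constant. As $\lambda\downarrow2$ we have $\gamma M\downarrow1/2$. The constant $1/2$ in Theorem~\ref{Thm:Main} is therefore optimal, even for a quadratic $g$.

\section{Conclusion}

The convergence of PnP-ADMM with an MMSE denoiser follows from a Taylor bound, the coercivity of the implicit regularizer, and the affine difference between its subproblems. The resulting proof treats all of $0<\gamma\le1/(2M)$ at once, and no larger range is possible under the same assumptions. Like the theorem itself, the argument is asymptotic and asserts no rate.

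\appendix
\section{Appendix}

We prove Theorem~\ref{Thm:Main}. Replacing $(g,h,M,\gamma)$ by $(\gamma g,\gamma h,\gamma M,1)$ preserves the iterates and only rescales $f$. We may therefore assume that $\gamma=1$ and that $\nabla h$ is $\frac12$-Lipschitz on $\Xcal$.

\medskip\noindent
\textbf{The regularizer.}
By~\eqref{Eq:Tweedie}, the partial gradient in $\ubm$ of the expression in~\eqref{Eq:Reg} vanishes when $\zbm=\Dsf_\sigma(\ubm)$. The chain rule thus gives
\begin{equation}
\label{Eq:GradH}
\nabla h(\zbm)=\Dsf_\sigma^{-1}(\zbm)-\zbm,\qquad \zbm\in\Xcal.
\end{equation}
In particular, $\Dsf_\sigma^{-1}$ is Lipschitz. If $\Dsf_\sigma(\ubm_j)\to\zbm$, then $(\ubm_j)$ is Cauchy and $\zbm=\Dsf_\sigma(\lim\ubm_j)$. The open set $\Xcal$ is therefore also closed, so $\Xcal=\R^n$. Integrating $\nabla h$ along a segment now gives
\begin{equation}
\label{Eq:Taylor}
\left|h(\xbm)-h(\zbm)-\nabla h(\zbm)^\Tsf(\xbm-\zbm)\right|\le\tfrac14\|\xbm-\zbm\|^2,\qquad \xbm,\zbm\in\R^n.
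\end{equation}
Taking $\zbm=\Dsf_\sigma(\xbm)$ and using~\eqref{Eq:GradH} and~\eqref{Eq:Reg}, we get $h(\xbm)\ge h(\zbm)+\frac34\|\xbm-\zbm\|^2\ge-\sigma^2\log p_\sigma(\xbm)$. As $\|\xbm\|\to\infty$, dominated convergence gives $p_\sigma(\xbm)\to0$. Since $g$ is bounded below, $f$ is coercive.

\medskip\noindent
\textbf{Monotonicity.}
Let $Q(\xbm,\zbm)=g(\xbm)+h(\zbm)+\nabla h(\zbm)^\Tsf(\xbm-\zbm)+\frac12\|\xbm-\zbm\|^2$, so that~\eqref{Eq:Taylor} reads
\begin{equation}
\label{Eq:Sandwich}
\tfrac14\|\xbm-\zbm\|^2\le Q(\xbm,\zbm)-f(\xbm)\le\tfrac34\|\xbm-\zbm\|^2.
\end{equation}
For any two points $\zbm,\zbm'$, write $\dbm=\zbm'-\zbm$ and $\cbm=\nabla h(\zbm')-\nabla h(\zbm)$. Then $\|\cbm\|\le\frac12\|\dbm\|$ and, by the definition of $Q$,
\begin{equation}
\label{Eq:Affine}
Q(\cdot,\zbm)-Q(\cdot,\zbm')\ \text{ is affine with gradient }\ \dbm-\cbm.
\end{equation}
For $k\ge1$, equations~\eqref{Eq:zStep}, \eqref{Eq:sStep}, and~\eqref{Eq:GradH} give $\sbm^k=\nabla h(\zbm^k)$. For the triple $(\xbm,\zbm,\zbm')=(\xbm^{k+1},\zbm^k,\zbm^{k+1})$, the update~\eqref{Eq:xStep} thus says that $\xbm$ minimizes $Q(\cdot,\zbm)$, and~\eqref{Eq:sStep} says that $\xbm=\zbm+\dbm+\cbm$. At $\zbm$, the affine function~\eqref{Eq:Affine} equals $f(\zbm)-Q(\zbm,\zbm')\ge-\frac34\|\dbm\|^2$. Its value at $\xbm$ is therefore
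\begin{equation}
\label{Eq:Squares}
Q(\xbm,\zbm)-Q(\xbm,\zbm')\ge-\tfrac34\|\dbm\|^2+(\dbm-\cbm)^\Tsf(\dbm+\cbm)=\tfrac14\|\dbm\|^2-\|\cbm\|^2\ge0.
\end{equation}
Consequently,
\begin{equation}
\label{Eq:Chain}
Q(\xbm^{k+1},\zbm^{k+1})\le Q(\xbm^{k+1},\zbm^k)=\min Q(\cdot,\zbm^k)\le Q(\xbm^k,\zbm^k),\qquad k\ge1.
\end{equation}

\medskip\noindent
\textbf{Cluster points.}
By~\eqref{Eq:Sandwich} and the coercivity of $f$, the continuous function $Q$ has compact sublevel sets. Hence $(\xbm^k,\zbm^k)$ is bounded, and all terms of~\eqref{Eq:Chain} decrease to one finite limit $Q^\ast$. In particular, $Q(\cdot,\zbm^k)\ge Q^\ast$ for all $k\ge1$.

\medskip\noindent
Now let $(\xbm,\zbm,\zbm')$ be any cluster point of $(\xbm^{k+1},\zbm^k,\zbm^{k+1})$. By continuity, we still have $\xbm=\zbm+\dbm+\cbm$, and both $Q(\cdot,\zbm)$ and $Q(\cdot,\zbm')$ are bounded below by $Q^\ast$ and equal to $Q^\ast$ at $\xbm$. Both gradients therefore vanish at $\xbm$, and~\eqref{Eq:Affine} gives $\dbm=\cbm$. Since $\|\cbm\|\le\frac12\|\dbm\|$, it follows that $\dbm=\cbm=\bm{0}$ and $\xbm=\zbm$. The gradient of $Q(\cdot,\zbm)$ at $\zbm$ is $\nabla f(\zbm)$, so $\nabla f(\xbm)=\bm{0}$.

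\medskip\noindent
Every subsequence of $(\xbm^k)$ thus has a further subsequence converging to a zero of the continuous map $\nabla f$. Hence $\|\nabla f(\xbm^k)\|\to0$. \qed

\end{document}
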